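# What Obliviousness Costs: Exact Capacity Exponents of Soft Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An *oblivious* tree uses one splitting rule per level. Infinite ensembles of oblivious and of normal soft trees have the same neural tangent kernel, which suggests that this restriction costs nothing. We determine what it costs when the splits can be chosen freely. Consider ensembles of any number of trees of depth $d$, with bounded splits and leaves and with scaling factor $\alpha$. In high dimension, the logarithm of the number of unit vectors that they can shatter is asymptotic to $\alpha\sqrt{d/\pi}$ for normal trees, and to $0.8047\ldots$ times this value for oblivious trees. Oblivious trees therefore need $1.544\ldots$ times the depth, however many of them are used. The optimal normal tree is built from a nearly critical spherical spin glass.

## 1 Introduction

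A soft tree sends an input to both children of every node, in proportions given by a smooth decision function. Some implementations, such as NODE (Popov et al., 2020), make the trees oblivious, which reduces the number of splitting vectors from $2^d-1$ to $d$. Kanoh and Sugiyama (2022) gave a justification for this choice. They derived the *Tree Neural Tangent Kernel* (TNTK) of an infinite ensemble and proved that it is the same for oblivious and normal trees.

That theorem concerns splits that are drawn at random and barely move. In this paper, we ask whether the equivalence extends to the function classes. **Can sufficiently many oblivious soft trees fit as much data as normal soft trees of the same depth?** Counting parameters gives no answer, because the number of trees is unlimited. Bounds that lose a constant factor in the exponent give none either, because the two classes turn out to differ by exactly such a factor.

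The paper makes three contributions.

- **Exact capacity exponents for both architectures.** We find the leading term of the logarithm of the fat-shattering dimension at every fixed margin in $(0,1)$. The constant is strictly smaller for oblivious trees (Section 4.1.1).
- **An optimal use of branch-dependent splits.** A normal tree acts as a sequence of adaptive noisy measurements. We construct a distribution of inputs and a measurement scheme that match our upper bound (Section 4.1.3).
- **A separation that averaging cannot remove.** Some single normal trees of depth $d$ are approximated by oblivious ensembles of depth $1.54d$ asymptotically no better than by the zero function (Section 4.2.1).

## 2 Background and related work

### 2.1 Soft tree

We use the model of Kanoh and Sugiyama (2022). Each internal node of a perfect binary tree of depth $d$ holds a vector $w\in\mathbb R^F$. It sends an input $x$ to the left with probability $\sigma(w^\top x)$, where
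$$\sigma(u)=\tfrac12+\tfrac12\operatorname{erf}(\alpha u).$$
Let $\mu_\ell(x)$ be the probability of reaching leaf $\ell$. The output is $\sum_\ell\pi_\ell\mu_\ell(x)$, where $\pi_\ell$ is the leaf value. In an *oblivious* tree, nodes at the same level share $w$. A *normal* tree has no such constraint.

### 2.2 Kernels and capacity

The kernel equivalence is Theorem 3 of Kanoh and Sugiyama (2022). They later showed that the limiting kernel of any architecture depends only on the number of leaves at each depth (Kanoh and Sugiyama, 2023).

Capacity bounds are available for related models. Azran and Meir (2004) bound the Rademacher complexity of hierarchical mixtures of experts by summing over their components. Amaldi et al. (2021) give a VC bound for a single soft tree that is exponential in $d$ and grows with $F$. Akretche et al. (2024) exploit the randomness of routing through a local privacy parameter, which for our trees can be of order $d$. We know of no earlier result that determines either of our constants or separates them.

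The distinction between trees and fixed sequences of queries also appears in sequential probability assignment (Liu et al., 2024) and adaptive sensing (Arias-Castro et al., 2013). Those works study worst-case regret and sparse estimation, respectively.

## 3 Setup

Inputs are unit vectors, and $\alpha>0$ is fixed. We require $\|w\|\le1$ and $|\pi_\ell|\le1$. Any other bound on $\|w\|$ can be absorbed into $\alpha$. Let $\mathcal F_d^{\rm nor}$ and $\mathcal F_d^{\rm obl}$ be the sets of convex combinations of any number of normal and oblivious trees of depth $d$. An asterisk stands for either architecture.

A class *$\gamma$-shatters* $x_1,\dots,x_N$ if there are thresholds $b_i$ such that, for every $y\in\{\pm1\}^N$, some $f$ in the class satisfies $y_i(f(x_i)-b_i)\ge\gamma$ for all $i$. The largest such $N$ is the fat-shattering dimension $\operatorname{fat}_\gamma$. The worst-case Rademacher complexity is
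$$\mathcal R_N(\mathcal F)=\sup_{x_1,\dots,x_N}\mathbb E_y\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^Ny_if(x_i),$$
where the $y_i$ are independent uniform signs. If $N$ points are $\gamma$-shattered, then $\mathcal R_N\ge\gamma$.

The Fisher information of one split at $u=0$ is $I_0=4\alpha^2/\pi$. We set
$$J=I_0d,\qquad c_{\rm nor}=\frac12,\qquad c_{\rm obl}=\max_{s>0}\frac{\log(1+s)}{2\sqrt s}=0.4023\ldots$$

## 4 Theoretical results

### 4.1 Capacity of soft tree ensembles

#### 4.1.1 Exact exponents

**Theorem 1.** *Fix $\gamma\in(0,1)$, and let $d\to\infty$ with $F/\sqrt d\to\infty$. For both architectures,*
$$\log\operatorname{fat}_\gamma(\mathcal F_d^*)=(c_*+o(1))\sqrt J .$$
*The upper bounds hold for every $F$. The lower bounds are attained, with zero thresholds, by a single tree in which only the leaf values depend on the labels.*

The next two sections give the two halves of the theorem. The proofs are in the appendices.

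#### 4.1.2 Upper bound

**Proposition 1.** *For every $\varepsilon>0$ there are $a,C>0$ such that, for all large $d$ and all $F$ and $N$,*
$$\mathcal R_N(\mathcal F_d^*)\le Cd\left(e^{(c_*+\varepsilon)\sqrt J}/N\right)^a .$$

Since shattering forces $\mathcal R_N\ge\gamma$, this gives the upper bounds in Theorem 1.

#### 4.1.3 Lower bound

Repeating a split many times and counting the left turns gives an approximately Gaussian measurement of $w^\top x$. This motivates the following definition.

A *scheme* starts from a random vector $x\in\mathbb R^n$ and a random variable $U$, which may be correlated with $x$. It makes finitely many observations
$$O_k=A_kx+\zeta_k .$$
The $\zeta_k$ are fresh standard Gaussian vectors, and the matrix $A_k$ is a function of $U$ and the earlier observations. The *efficiency* of the scheme is
$$\frac{I(x;O\mid U)}{\sqrt{PT}},\qquad P=\mathbb E\|x\|^2,\qquad T=\mathbb E\sum_k\|A_k\|_{\rm F}^2,$$
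where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information and $0<P,T<\infty$.

**Proposition 2.** *Suppose that a scheme has efficiency greater than $c>0$. Then there are $e^{c\sqrt J}$ unit vectors in dimension $O(\sqrt d)$ that are $(1-o(1))$-shattered, with zero thresholds, by varying the leaves of one tree of depth $d$. If the $A_k$ are deterministic, the tree is oblivious.*

One measurement $O=\sqrt s\,x+\zeta$ of a standard Gaussian scalar has efficiency $\log(1+s)/(2\sqrt s)$. This settles the oblivious case. The normal case follows from the next theorem, which is the main technical result.

**Theorem 2.** *There are schemes with efficiency arbitrarily close to $1/2$.*

**Remarks.** The following intuition is not used in the proofs. If the posterior covariance is $\Sigma$, measuring along a unit vector $w$ yields information at rate $\frac12w^\top\Sigma w$ and consumes variance at rate $\|\Sigma w\|^2$. By Cauchy–Schwarz, efficiency $1/2$ requires that an eigenvector with one fixed eigenvalue be available until no variance is left. A Gaussian prior cannot supply this, because each measurement lowers the eigenvalue that it uses. Under our spin glass prior, progress creates new directions of large variance. These directions depend on the earlier outcomes, so they differ from branch to branch.

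### 4.2 Implications for the choice of architecture

#### 4.2.1 Cost of the oblivious structure

Theorem 1 gives the exchange rate in depth, $(c_{\rm nor}/c_{\rm obl})^2=1.544\ldots$ Below this rate, approximation can fail completely.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Let $F/\sqrt d\to\infty$ and $d'\le(1-\varepsilon)(c_{\rm nor}/c_{\rm obl})^2d$. There are $c>0$, a single normal tree $f$ of depth $d$, and unit vectors $x_1,\dots,x_N$ such that*
$$\frac1N\sum_i|f(x_i)-g(x_i)|\ge1-o(1)\qquad\text{for all }g\in e^{c\sqrt d}\,\mathcal F_{d'}^{\rm obl}.$$

*Proof.* The classes increase with depth, so we may take $d'$ maximal. Take the points given by Proposition 2 and Theorem 2, with $\log N\ge(1-\varepsilon/4)\sqrt J/2$. Proposition 1 gives $\mathcal R_N(\mathcal F_{d'}^{\rm obl})\le e^{-2c\sqrt d}$ for some $c>0$. Hence some labeling $y$ satisfies $\frac1N\sum_iy_ig(x_i)\le e^{-c\sqrt d}$ for every admissible $g$. Choose $f$ with $y_if(x_i)\ge1-o(1)$ for all $i$. ∎

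The factor $e^{c\sqrt d}$ means that the corollary also covers sums of $M$ trees scaled by $1/\sqrt M$, as in the TNTK, for $M\le e^{2c\sqrt d}$.

#### 4.2.2 Depth, hardness and sample size

Our bounds show that $\mathcal R_N(\mathcal F_d^*)$ drops from $1-o(1)$ to $o(1)$ as $\log N$ crosses $(1\pm\varepsilon)c_*\sqrt J$. Above this threshold, bounded Lipschitz losses converge uniformly over the class (Bartlett and Mendelson, 2002). Below it, there are input sets on which every labeling can be fitted. Depth and hardness enter the threshold only through $\alpha^2d$.

## 5 Conclusion

Oblivious and normal soft tree ensembles share a kernel but have different capacity exponents, and we have determined both. The results are asymptotic in $d$, have no explicit rate, and concern worst-case inputs. They do not show that gradient training finds the optimal splits. We report no experiments, and the size of the gap at practical depths remains open.

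## References

- W. Akretche, F. LeBlanc, M. Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.
- E. Amaldi, A. Consolo, A. Manno. On multivariate randomized classification trees: $l_0$-based sparsity, VC dimension and decomposition methods. arXiv:2112.05239, 2021.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- A. Azran, R. Meir. Data dependent risk bounds for hierarchical mixture of experts classifiers. *COLT*, 2004.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.*, 1996.
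- W.-K. Chen. The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.*, 2013.
- S. Franz, G. Parisi. Recipes for metastable states in spin glasses. *J. Physique I*, 1995.
- B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.
- R. Kanoh, M. Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. *ICLR*, 2022. arXiv:2109.04983.
- R. Kanoh, M. Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. *ICLR*, 2023. arXiv:2205.12904.
- J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- Z. Liu, I. Attias, D. Roy. Sequential probability assignment with contexts. arXiv:2410.03849, 2024.
- L. Pastur. On the spectrum of random matrices. *Theor. Math. Phys.*, 1972.
- S. Popov, S. Morozov, A. Babenko. Neural oblivious decision ensembles for deep learning on tabular data. *ICLR*, 2020.
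- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Relat. Fields*, 2006.
- D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.

## A Proof of Proposition 1

We use two lemmas. For fixed inputs, write $\|\mu\|_q=(\sum_i\mu(x_i)^q)^{1/q}$.

**Lemma 1.** *For large $d$,*
$$\mathbb E_y\sup_\mu\frac{|\sum_iy_i\mu(x_i)|}{\|\mu\|_2}\le Cd,$$
*where $\mu$ ranges over the leaf functions of all trees of depth $d$, and $C$ depends only on $\alpha$.*

Fix $q\in(1,2]$ and $\varepsilon\in(0,1)$. Let $I_1=(1+\varepsilon)I_0$ and $J_1=I_1d$. At a node with split $w$, put $a=\sqrt{I_1}\,w$.

**Lemma 2.** *Suppose that each node carries a vector $k$ and positive definite matrices $W,W'$, where $W'$ is the matrix $W$ of its children. Suppose that, for constants $c,C>0$,*
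$$W'\preceq2W,\qquad a^\top W^{-1}a+k^\top W'k\le C/\sqrt d,$$
*and that for every vector $e$, with $v=a^\top e$ and $g=k^\top W'e$,*
$$e^\top(W'-W)e+(qv-g)^2-qv^2\le-c(v^2+g^2).\tag{A.1}$$
*Then, for large $d$, there is a distribution $Q$ on the leaves such that every unit vector $x$ satisfies*
$$\log\sum_\ell\mu_\ell(x)^qQ_\ell^{1-q}\le\frac12\|W_{\rm root}\|+\frac12\max_{\rm path}\sum k^\top W'k+O(1).\tag{A.2}$$

Suppose that the right side of (A.2) is at most $(q-1)D$ for every tree of the architecture. Hölder's inequality gives
$$\sum_\ell\|\mu_\ell\|_2\le\sum_\ell\|\mu_\ell\|_q\le\Big(\sum_{i,\ell}\mu_\ell(x_i)^qQ_\ell^{1-q}\Big)^{1/q}\le N(e^D/N)^{1-1/q}.$$
Convex combinations do not change $\mathcal R_N$. Lemma 1 therefore gives $\mathcal R_N\le Cd(e^D/N)^{1-1/q}$. It remains to bring $D/\sqrt J$ arbitrarily close to $c_*$.

**Normal trees.** Take $k=a/\sqrt{J_1}$ and $W=W'=\theta\sqrt{J_1}\,\mathrm{Id}$, where $\theta=(1+\varepsilon)(q-\sqrt q)$. Then $g=\theta v$, and (A.1) holds because $(q-\theta)^2<q$. The right side of (A.2) is at most $\theta\sqrt{J_1}+O(1)$. As $q\downarrow1$ and $\varepsilon\downarrow0$, we have $\theta/(q-1)\to1/2$.

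**Oblivious trees.** Here the vectors $a_1,\dots,a_d$ of all levels are known at the root. Let $V_t=\sum_{i<t}a_ia_i^\top$, $V=V_{d+1}$ and $\omega=c_{\rm obl}\sqrt{J_1}$. Define
$$\Sigma_1=(\omega^{-1}-V^{-1})_+,\qquad k_t=\Sigma_ta_t,\qquad \Sigma_{t+1}=\Sigma_t-\frac{k_tk_t^\top}{q+a_t^\top k_t},$$
$$R_t=q^2(V-V_t)+\varepsilon\omega\,\mathrm{Id},\qquad \Omega_t=(R_t^{-1}+\Sigma_t)^{-1},\qquad W_t=(q-1)\Omega_t,$$
with $\Sigma_1=0$ on $\ker V$. Equivalently, $\Sigma_t=(\mathrm{Id}+\Sigma_1V_t/q)^{-1}\Sigma_1$.

Drop the index $t$ and put $r=R^{-1}a$, so that $a=\Omega(r+k)$. Both $\|\Sigma\|$ and $\|R^{-1}\|$ are $O(d^{-1/2})$. So are $k^\top\Omega k\le a^\top\Sigma a$ and $r^\top\Omega r\le a^\top R^{-1}a$. In one step, $\Omega^{-1}$ changes by $q^2rr^\top-kk^\top/q$, up to a factor $1+O(d^{-1/2})$ on each term. This gives the size conditions of Lemma 2.

Put $u_1=r^\top\Omega e$ and $u_2=k^\top\Omega e$, so that $v=u_1+u_2$. By the Woodbury identity,
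$$e^\top(\Omega'-\Omega)e=u_2^2/q-q^2u_1^2+O(d^{-1/2})(u_1^2+u_2^2),$$
$$g=(q-1)u_2+O(d^{-1/2})(|u_1|+|u_2|).$$
The left side of (A.1) is therefore $-(q-1)^2(qu_1^2+u_2^2/q)+O(d^{-1/2})(u_1^2+u_2^2)$, and (A.1) holds.

To evaluate (A.2), let
$$L_t=\log\det(\Omega_t^{-1}R_t)+q^3\log\det(\mathrm{Id}+\Sigma_1V_t/q).$$
Up to $O(1/d)$, its increment is
$$q^2r^\top\Omega r-k^\top\Omega k/q-q^2a^\top r+q^2a^\top k=(q^2-1/q)\,k^\top\Omega k .$$
Consider an eigenvalue $\tau$ of $V$, and put $p=(1/\omega-1/\tau)_+$ and $s=p\tau$. Its contribution to $L_{d+1}-L_1$ is
$$\Big[q^3\log(1+s/q)-\log(1+q^2s)\Big]+\Big[\log\Big(1+\frac{\varepsilon\omega p}{1+s/q}\Big)-\log\Big(1+\frac{\varepsilon\omega p}{1+q^2s}\Big)\Big].$$
After division by $q^2-1/q$, the second bracket is at most $\varepsilon s$. The first is at most $q^3[\log(1+s)-s/(1+s)]$, as one sees by comparing derivatives in $s$. Moreover,
$$\max_{s>0}\frac{\log(1+s)-s/(1+s)}{1+s}=c_{\rm obl}^2 .$$
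Indeed, this maximum and the one defining $c_{\rm obl}$ are both attained at the unique positive root of $\log(1+s)=2s/(1+s)$, where both sides equal $s/(1+s)^2$.

Since $1+s=\tau/\omega$ whenever $s>0$, and $\operatorname{tr}V\le J_1$, we obtain
$$\sum_tk_t^\top\Omega_tk_t\le(q^3c_{\rm obl}^2+\varepsilon)J_1/\omega+O(1).$$
Checking each eigenvalue also gives $\|\Omega_1\|\le(q^2+\varepsilon)\omega$. Thus we may take
$$D=\tfrac12(q^2+\varepsilon)\omega+\tfrac12(q^3c_{\rm obl}^2+\varepsilon)J_1/\omega+O(1).$$
The coefficient of $\sqrt J$ tends to $c_{\rm obl}$ as $q\downarrow1$ and $\varepsilon\downarrow0$. ∎

### A.1 Proof of Lemma 1

We use Gaussian perturbation of the weights, as in Langford and Shawe-Taylor (2002). Since $1-\sigma(u)=\sigma(-u)$, every leaf function has the form $\mu(x)=\prod_{t\le d}\sigma(w_t^\top x)$ with $\|w_t\|\le1$.

Let $\tilde\sigma$ be the decision function with scaling factor $\alpha/\sqrt{1-2\alpha^2/d}$. For $Z=(Z_1,\dots,Z_d)$, put $h_Z(x)=\prod_t\tilde\sigma(Z_t^\top x)$. Let $\mathbb E_w$ denote expectation over independent $Z_t\sim\mathcal N(w_t,\mathrm{Id}/d)$.

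For a unit vector $x$, the factor $\tilde\sigma(Z_t^\top x)$ has mean exactly $\sigma(w_t^\top x)\ge\sigma(-1)$ and variance $O(1/d)$. Hence $\mathbb E_wh_Z=\mu$ and $\mathbb E_w\|h_Z\|_2^2\le C\|\mu\|_2^2$.

Set $\xi(Z)=\sum_iy_ih_Z(x_i)/\|h_Z\|_2$. The relative entropy between the laws of $Z$ under $\mathbb E_w$ and $\mathbb E_0$ is at most $d^2/2$. The Cauchy–Schwarz and Donsker–Varadhan inequalities give
$$\frac{(\sum_iy_i\mu(x_i))^2}{\|\mu\|_2^2}\le C\,\mathbb E_w\xi^2\le4C\Big(\frac{d^2}2+\log\mathbb E_0e^{\xi^2/4}\Big).$$
The right side does not depend on $\mu$. For fixed $Z$, the variable $\xi$ is $1$-subgaussian in $y$, so $\mathbb E_ye^{\xi^2/4}\le\sqrt2$. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

We combine a quadratic potential (Cesa-Bianchi et al., 1996) with a forecaster that guesses its own mistakes (Ben-David et al., 2009).

**Constant Fisher information.** Enclosing a square in a disc gives $\operatorname{erf}(t)^2\le1-e^{-2t^2}$. The Fisher information of a split at $u=w^\top x$ therefore satisfies
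$$I(u)=\frac{I_0e^{-2\alpha^2u^2}}{1-\operatorname{erf}(\alpha u)^2}\le I_0 .$$
Let each node also emit an independent symbol with Fisher information $I_1-I(u)>0$. Such a family is obtained by moving at a suitable speed around a circle inside the simplex on three symbols.

The direction and the symbol together form an outcome $o$. Its law $P_u$ is positive, is smooth in $u$, and has Fisher information $I_1$. By convexity, discarding the symbols can only decrease the sum in (A.2). It thus suffices to construct $Q$ on sequences of outcomes.

**The forecaster.** It keeps an estimate $\hat x$, initially $0$. At a node, it predicts $P_{\hat u}$ with $\hat u=w^\top\hat x$. It then adds $sk$ to $\hat x$, where $s=I_1^{-1/2}\partial_{\hat u}\log P_{\hat u}(o)$. Under $P_{\hat u}$, the score $s$ has mean $0$ and variance $1$.

Let $e=x-\hat x$ and $b=k^\top W'k$. Suppose that $|v|,|g|\le\delta$ for a small constant $\delta$. Then $\hat u$ lies in a fixed compact interval, and $P_u/P_{\hat u}=1+sv+O(v^2)$ has mean $1$. Taylor expansion gives
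$$\log\mathbb E_{\hat u}\Big[\Big(\frac{P_u}{P_{\hat u}}\Big)^qe^{-sg+s^2b/2}\Big]=\frac{(qv-g)^2-qv^2+b}2+O\big(|v|^3+|g|^3+b|v|+b|g|+b^2\big).$$
For small $\delta$, the slack in (A.1) absorbs the error up to $O(b^2)=O(1/d)$. With $e'=e-sk$, we obtain
$$\mathbb E_u\Big[\Big(\frac{P_u}{P_{\hat u}}\Big)^{q-1}\exp\big(\tfrac12e'^\top W'e'\big)\Big]\le\exp\big(\tfrac12e^\top We+\tfrac b2+O(1/d)\big).\tag{A.3}$$

**Corrections.** Before each prediction, we enforce $|v|,|g|\le\delta$. While $|f^\top e|>\delta$ for some $f\in\{a,W'k\}$, add
$$\operatorname{sign}(f^\top e)\,\delta\,\frac{W^{-1}f}{f^\top W^{-1}f}$$
to $\hat x$. Each correction lowers $e^\top We$ by at least $\delta^2\sqrt d/(2C)$, so the loop terminates.

The corrections depend on $x$, but at each node there are only four possibilities. Define $Q$ by guessing them. At each opportunity, make each of the four corrections with probability $1/d$, and otherwise draw $o$ from $P_{\hat u}$ and move on. If the true run makes $m$ corrections, then
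$$Q(o_1,\dots,o_d)\ge(1-4/d)^d\,d^{-m}\prod_tP_{\hat u_t}(o_t).$$
For large $d$, the drop in $\exp(\frac12e^\top We)$ at a correction outweighs the factor $d^{q-1}$ that it costs. Iterating (A.3) from $e=x$ gives (A.2). ∎

## B Proof of Proposition 2

We simulate independent copies of the scheme by splits and apply Shannon's random coding argument.

Let $\nu_U$ be the law of $x$ given $U$. Choose $R,R'$ with $c\sqrt{PT}<R<R'<I(x;O\mid U)$. There is a bounded function $\iota$ such that
$$\mathbb E\,\iota(x,U,O)>R',\qquad\int e^{\iota(x',U,O)}\nu_U(dx')\le1 .$$
To obtain $e^\iota$, truncate the posterior density relative to $\nu_U$ from above and mix it with a small constant. Stopping the scheme before it exceeds a large budget preserves these properties. We may therefore assume that $\sum_k\|A_k\|_{\rm F}^2$ is bounded.

**One copy.** Give the tree the input $x/\sqrt\Lambda$, where $\Lambda\to\infty$. For a row $a$ of $A_k$, use $m=\lceil\Lambda\|a\|^2/I_0+\sqrt\Lambda\rceil$ consecutive splits with
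$$w=a\sqrt{\Lambda/(I_0m)},\qquad\|w\|\le1 .$$
Each turns left with probability $\frac12+(a^\top x+o(1))/(2\sqrt m)$.

Take the number of left turns minus the number of right turns, add an independent uniform variable on $[-1,1]$, and divide by $\sqrt m$. By the local de Moivre–Laplace theorem, the result converges in total variation to $\mathcal N(a^\top x,1)$. Use it as the corresponding coordinate of $O_k$.

By dominated convergence, the simulated law of $(x,U,O)$ converges in total variation to the original law. The number of splits is $O(\Lambda)$, and its mean is at most $(T+o(1))\Lambda/I_0$.

**Many copies.** Let $B=\lfloor(1-\varepsilon)\sqrt{J/(PT)}\rfloor$ and $\Lambda=(1+\varepsilon)BP$. Draw independent $U_1,\dots,U_B$. Then draw $\lfloor e^{BR}\rfloor$ independent codewords from $\bigotimes_b\nu_{U_b}$. Feed one codeword, divided by $\sqrt\Lambda$, to the tree that runs the $B$ simulations in turn on separate blocks of coordinates.

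With probability tending to one, the input has norm at most $1$, at most $d$ splits are used, and $\sum_b\iota>BR'$. By Markov's inequality, any other given codeword passes the last test with probability at most $e^{-BR'}$. The leaf therefore identifies the codeword with probability tending to one.

Fix the $U_b$, the uniform variables and the codebook so that the average failure probability is $o(1)$. Keep the better half of the codewords. Each then has norm at most $1$ after scaling and has failure probability $o(1)$. One extra coordinate makes them unit vectors.

Cut paths at depth $d$, and pad shorter paths with $w=0$. Given a labeling, assign to each leaf the label of the codeword that it identifies, or $0$ if there is none. This gives margin $1-o(1)$. For small $\varepsilon$, at least $e^{c\sqrt J}$ codewords remain. If the $A_k$ are deterministic, the splits do not depend on the path. ∎

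## C Proof of Theorem 2

Fix $\varepsilon\in(0,1/10)$. By Weierstrass approximation in $C^1$, there is a polynomial $\beta$ with
$$\beta(0)=0,\qquad\beta'<0\text{ on }[0,\varepsilon],\qquad\beta(s)\le1\ \text{ and }\int_0^s\beta\ge s-3\varepsilon\ \text{ on }[0,1].$$
For small $\kappa>0$, put
$$\varphi(s)=\sum_{p=2}^L\frac{s^p}p-\kappa\int_0^s\beta .$$
Choose $L>\deg\beta+2$ so large that the first two derivatives of the sum are within $\kappa^2$ of those of $-s-\log(1-s)$ on $[0,1-\varepsilon/2]$. For small $\kappa$, the coefficients of $\varphi$ in degrees $2,\dots,L$ are positive.

Let $x$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Let $H^0$ be an independent centered Gaussian polynomial with covariance $n\varphi(\langle u,u'\rangle/n)$. The variable $U$ is the function
$$H(u)=n\varphi(\langle u,x\rangle/n)+H^0(u).$$
By the Gaussian change-of-measure formula, the law $\nu_U$ of $x$ given $U$ has density proportional to $e^H$ on the sphere.

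**Lemma 3.** *With probability tending to one as $n\to\infty$,*
$$\nu_U\{x':\langle x',x\rangle\ge(1-4\varepsilon)n\}\le e^{-(1-8\varepsilon)\kappa n/2}.$$

**Lemma 4.** *For small $\kappa$ and large $n$, there is a scheme with $T\le(1+5\varepsilon)^2\kappa^2n$, and an estimate $X(U,O)$ such that $\|X-x\|^2\le2\varepsilon n$ with probability tending to one.*

Let $\mathcal B$ be the set of points of the sphere within distance $\sqrt{2\varepsilon n}$ of $X$. With high probability, $\mathcal B$ contains $x$ and is therefore contained in the cap of Lemma 3. Applying data processing to the event $x\in\mathcal B$, conditionally on $(U,O)$, gives
$$I(x;O\mid U)\ge(1-o(1))(1-8\varepsilon)\kappa n/2-\log2 .$$
Since $P=n$, the efficiency is at least $\frac{1-8\varepsilon}{2(1+5\varepsilon)}-o(1)$. ∎

### C.1 Proof of Lemma 3

This is the replica-symmetric bound on the potential of Franz and Parisi (1995); compare Section 3.1 of Huang and Sellke (2023). We use two published facts. Let $\psi$ be a polynomial with nonnegative coefficients and $\psi(0)=0$, and let $\tilde H$ be a centered Gaussian field with covariance $n\psi(\langle u,u'\rangle/n)$. The following hold with probability tending to one.

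1. For each fixed $t\in[0,1)$, integration against the uniform probability on the sphere gives
$$\frac1n\log\int e^{\tilde H}\le\frac12\Big[\psi(1)-\psi(t)+\frac t{1-t}+\log(1-t)\Big]+o(1).$$
This is the Parisi formula (Talagrand, 2006; Chen, 2013) tested at a point mass. See Proposition 2.4 of Huang and Sellke (2023).
2. On the ball of radius $\sqrt n$, $\|\nabla\tilde H\|=O(\sqrt n)$. See Proposition 2.12 of the same paper.

The slice $\langle u,x\rangle=sn$ has volume exponent $\frac12\log(1-s^2)$. On this slice, $H$ equals $n\varphi(s)+o(n)$ plus a field with $\psi(t)=\varphi(s^2+(1-s^2)t)-\varphi(s^2)$. Taking $t=s/(1+s)$ bounds the exponent of the integral of $e^H$ over the slice by
$$\tfrac12\big[\varphi(1)+\varphi(s)+s+\log(1-s)\big]\le\tfrac12\big[\varphi(1)-\kappa(1-7\varepsilon)\big],\qquad s\ge1-4\varepsilon .$$
By the gradient bound, a finite grid of values of $s$ controls the whole cap. Values near $1$ are negligible by volume.

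Finally, $e^{-n\varphi(1)/2}\int e^H$ is the likelihood ratio of the law of $H$ to that of $H^0$. It is therefore at least $e^{-\sqrt n}$ with probability at least $1-e^{-\sqrt n}$. Dividing the two estimates proves the lemma. ∎

### C.2 Proof of Lemma 4

The scheme moves through the landscape $H$ by orthogonal steps and reads its Hessian, following Subag (2021). At each step, it measures $x$ along the top eigenvectors of a matrix built from that Hessian. We first describe the limiting spectra.

Let $\mathrm{sc}_v$ be the semicircle law of variance $v$, and let $\mathrm{sc}=\mathrm{sc}_1$. We use the following fact (Pastur, 1972; Voiculescu, 1991). If bounded symmetric matrices have limiting spectral law $\varrho$, then adding $\sqrt v$ times an independent GOE matrix, with off-diagonal variance $1/n$, gives the limiting law $\varrho\boxplus\mathrm{sc}_v$.

For $\rho\in(0,1)$, define $\mathcal S_\kappa\varrho$ in three steps:

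1. Dilate $\varrho$ by $\rho$.
2. Take the free convolution with $\mathrm{sc}_{1-\rho^2}$.
3. Apply $t\mapsto\min(t,\lambda)$, where $\lambda$ is the unique level that lowers the mean by $(1-\rho)\kappa^2$.

Each step preserves stochastic order, the second by Weyl's inequality. Also, $\mathcal S_\kappa\varrho$ decreases as $\kappa$ increases. Write $G_\varrho(z)=\int(z-t)^{-1}\varrho(dt)$.

**Lemma 5.** *Fix $C>0$. Let $\kappa$ be small enough, and then let $\rho$ be close enough to $1$, locally uniformly in $\kappa$. If $j(1-\rho)\ge\varepsilon/2$, then $z=2-(1-2\varepsilon)\kappa$ lies above the support of $\varrho=\mathcal S_\kappa^j\mathrm{sc}$, and $G_\varrho(z)\le1-C\kappa$.*

**Deterministic parameters.** Put $S=\varphi''$. Define $0=q_0<q_1<\dots<q_K$ by $S_k:=S(q_k)=S(0)\rho^{-2k}$, stopping at the first $q_K\ge1-\varepsilon$. Set
$$S_{-1}=0,\qquad z_{-1}=1,\qquad z_k=z_{k-1}+(1-q_k)(S_k-S_{k-1}),\qquad\kappa_k=\frac{(1+4\varepsilon)\kappa}{\sqrt{S_k}}.$$
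Let $\bar\varrho_k=\mathcal S_{\kappa_k}\cdots\mathcal S_{\kappa_0}\mathrm{sc}$. Let $\varrho_k$ be its dilation by $\sqrt{S_k}$, and let $\lambda_k$ be the top of the support of $\varrho_k$. We claim that, for small $\kappa$ and then $\rho$ close to $1$,
$$z_k>\lambda_k,\qquad1-q_k-G_{\varrho_k}(z_k)>q_{k+1}-q_k\qquad(0\le k<K).\tag{C.1}$$

As $\rho\to1$, the mesh tends to zero and $z_k-z(q_k)\to0$ uniformly, where $z(q)=1+\varphi'(q)+(1-q)S(q)$. Expanding in $\kappa$ gives
$$z-2\sqrt S=-\kappa\beta+O(\kappa^2),\qquad(1-q)\sqrt S=1-\tfrac12\kappa(1-q)^2\beta'+O(\kappa^2).\tag{C.2}$$

Suppose that $q_k\le\varepsilon$. On $[0,\varepsilon]$ we have $(1-q)\sqrt S>1$. There, $z-2\sqrt S$ starts at $(1-\sqrt{S_0})^2>0$ and has derivative $(1-q-S^{-1/2})S'>0$. Since $\bar\varrho_k\le\mathrm{sc}$, we get $z_k>\lambda_k$ and $G_{\varrho_k}(z_k)\le S_k^{-1/2}<1-q_k$.

Suppose that $q_k>\varepsilon$. Then $k(1-\rho)\ge1-\rho^k\ge\varepsilon/2$. The $\kappa_j$ decrease, so $\bar\varrho_k\le\mathcal S_{\kappa_k}^{k+1}\mathrm{sc}$. By (C.2) and $\beta\le1$, we have $z_k/\sqrt{S_k}\ge2-(1-2\varepsilon)\kappa_k$. Lemma 5 gives $z_k>\lambda_k$ and $\sqrt{S_k}\,G_{\varrho_k}(z_k)\le1-C\kappa_k$. For large $C$, this is below $(1-q_k)\sqrt{S_k}-\kappa$.

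In both cases the gap stays bounded away from zero as the mesh vanishes, which proves (C.1). From now on, only $n$ varies.

**The scheme.** Start from $X_0=0$ and $E_0=\mathbb R^n$. Let $\Pi_k$ be the projection onto $E_k$. Matrices defined on $E_k$ are extended by zero. Round $k=0,\dots,K-1$ has four steps.

1. Read $\Gamma_k=\Pi_k[\nabla^2H(X_k)-\nabla^2H(X_{k-1})]\Pi_k$, omitting the second term when $k=0$. Put $Y_k^-=\Pi_kY_{k-1}\Pi_k+\Gamma_k$, with $Y_{-1}=0$.
2. Measure with $A_k=(Y_k^--\lambda_k)_+^{1/2}$. Put $Y_k=Y_k^--A_k^2$.
3. Compute
$$h_k=\Pi_k\sum_{j\le k}\big[A_jO_j+(\Gamma_j-A_j^2)(X_k-X_j)\big],\qquad\hat y_k=(z_k-Y_k)^{-1}h_k .$$
4. Choose $\Delta_k\in E_k$, as a function of these data, with $\|\Delta_k\|^2=n(q_{k+1}-q_k)$ and, if possible, $\langle\Delta_k,\hat y_k\rangle=\|\Delta_k\|^2$. Put $X_{k+1}=X_k+\Delta_k$ and $E_{k+1}=E_k\cap\Delta_k^\perp$.

The estimate is $X=X_K$.

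**Spectra and cost.** Let $y_k=\Pi_kx$. Conditionally on $x$ and the earlier rounds,
$$\Gamma_k=c_k\frac{y_ky_k^\top}n+\sqrt{S_k-S_{k-1}}\;\Xi_k,\tag{C.3}$$
where $\Xi_k$ is a fresh GOE matrix on $E_k$. Here $c_0=S_0$ and $c_k=S(\langle X_k,x\rangle/n)-S(\langle X_{k-1},x\rangle/n)$.

To see this, consider the part of degree at least three of $y\mapsto H^0(X_k+y)$ on $E_k$. Inductively, given $x$ and all data through round $k$, it is centered Gaussian with covariance
$$n\sum_{p\ge3}\frac{\varphi^{(p)}(q_k)}{p!}\Big(\frac{\langle y,y'\rangle}n\Big)^p .$$
Restrict it to $\Delta_k+E_{k+1}$. By Taylor's formula, its homogeneous parts there are independent. The quadratic part gives the noise in $\Gamma_{k+1}$, and the higher parts give the same statement for $k+1$.

It follows from (C.3) that $Y_k$ has limiting spectral law $\varrho_k$, since changes of bounded rank do not affect this limit. All the operator norms have bounded moments. Using $S_0>1$, we get
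$$\frac Tn\to\sum_{k<K}\sqrt{S_k}\,(1-\rho)\kappa_k^2\le(1+4\varepsilon)^2\kappa^2 .$$

**Accuracy.** All estimates below hold in probability. Put $r_k=h_k+(Y_k-z_k)y_k$. We prove by induction that
$$\langle x,\Delta_j\rangle=\|\Delta_j\|^2+o(n)\quad(j<k),\qquad\langle r_k,y_k\rangle=-n+o(n).\tag{C.4}$$
For $k=0$, we have $r_0=A_0\zeta_0+(\Gamma_0-z_0)x$ and $z_0=1+S_0$, so (C.4) follows from (C.3).

Assume (C.4). Then $\|y_k\|^2=(1-q_k)n+o(n)$. For $j\le k$, we also have $c_j=S_j-S_{j-1}+o(1)$ and $y_j-y_k=X_k-X_j+o(\sqrt n)$.

Condition on $(\Gamma_j,O_j)_{j\le k}$ and on $x-y_k$. This fixes every $c_j$ and $\|y_j\|$ with $j\le k$. By (C.3), the conditional log-density of $y_k$ on its sphere is, up to a constant,
$$\sum_{j\le k}\Big[\frac{c_j\,y_j^\top\Gamma_jy_j}{2(S_j-S_{j-1})}+O_j^\top A_jy_j-\frac12\|A_jy_j\|^2\Big].$$
Up to another constant, this equals $\frac12y_k^\top Y_ky_k+h_k^\top y_k+o(n)$, uniformly on the sphere.

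Choose $\hat z$ above the spectrum of $Y_k$ so that the Gaussian law
$$\mathcal G=\mathcal N\big(\bar y,(\hat z-Y_k)^{-1}\big),\qquad\bar y=(\hat z-Y_k)^{-1}h_k,$$
on $E_k$ has second moment $\|y_k\|^2$. A positive fraction of the eigenvalues of $Y_k$ equal its top eigenvalue $\lambda_k$, so $\hat z-\lambda_k$ is bounded below. It is bounded above because $\|h_k\|=O(\sqrt n)$.

Thus $\mathcal G$ gives probability at least $1/2$ to a shell of bounded thickness around the sphere. Across this shell, its density and the radial Jacobian vary by factors $e^{o(n)}$. Gaussian concentration bounds of size $e^{-cn}$ for linear and quadratic functions therefore transfer to $y_k$. For any vector $f$ of norm $O(\sqrt n)$ that is fixed by the conditioning,
$$\langle f,y_k-\bar y\rangle=o(n),\qquad\langle y_k-\bar y,(\hat z-Y_k)(y_k-\bar y)\rangle=n+o(n).\tag{C.5}$$

It follows that $\langle h_k+(Y_k-\hat z)y_k,y_k\rangle=-n+o(n)$. Comparing with (C.4) gives $\hat z=z_k+o(1)$, and hence $\bar y=\hat y_k+o(\sqrt n)$. The definition of $\hat z$ now yields
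$$\|\hat y_k\|^2/n\to1-q_k-G_{\varrho_k}(z_k).$$
By (C.1), the preferred choice in step 4 is possible. Then (C.5) gives $\langle x,\Delta_k\rangle=\|\Delta_k\|^2+o(n)$ and $\langle r_k,\Delta_k\rangle=o(n)$.

If $k+1<K$, the definitions give
$$r_{k+1}=\Pi_{k+1}r_k+A_{k+1}\zeta_{k+1}+\big(\Gamma_{k+1}-(z_{k+1}-z_k)\big)y_{k+1}+o(\sqrt n).$$
Take the inner product with $y_{k+1}=y_k-\Delta_k+o(\sqrt n)$. The first term gives $-n+o(n)$, and the second gives $o(n)$. The third gives $o(n)$ by (C.3) and the recursion for $z_k$. This closes the induction.

Consequently, $\|X_K-x\|^2=(1-q_K)n+o(n)\le2\varepsilon n$ with probability tending to one. ∎

### C.3 Proof of Lemma 5

We use a logarithmic barrier, in the spirit of Batson et al. (2012). In this subsection, $\varrho_j=\mathcal S_\kappa^j\mathrm{sc}$, $G_j=G_{\varrho_j}$, and $\lambda_j=2-\eta_j$ is the top of the support of $\varrho_j$.

**Monotonicity.** The first two steps of $\mathcal S_\kappa$ fix $\mathrm{sc}$. Hence $\varrho_j$ decreases in $j$. Its mean obeys $m_{j+1}=\rho m_j-(1-\rho)\kappa^2$, so it is at least $-\kappa^2$. Moreover,
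$$\mathrm{sc}-\eta_j\le\varrho_j\le\mathrm{sc},\tag{C.6}$$
where $\mathrm{sc}-\eta$ denotes a translate. Indeed, the first two steps map $\mathrm{sc}-\eta_j$ to $\mathrm{sc}-\rho\eta_j$, and all clipping levels up to time $j$ are at least $2-\eta_j$.

For $z>\lambda_j$, define
$$D_j(z)=\frac1{1-\rho}\int\log(z-t)\,(\varrho_{j+1}-\varrho_j)(dt).$$
Integration by parts writes $D_j(z)$ as the integral of $(z-t)^{-1}$ against a nonnegative measure on $t\le\lambda_j$. Thus $D_j\ge0$, and $(z-\lambda_j)D_j(z)$ is nondecreasing in $z$.

**One step.** Let $\max(\lambda_j,0)+\kappa/4\le z\le3$. Errors $o_\rho(1)$ vanish as $\rho\to1$, uniformly in $j$ and $z$ and locally uniformly in $\kappa$.

The dilation contributes $zG_j(z)-1+o_\rho(1)$ to $D_j(z)$. The convolution contributes $-G_j(z)^2+o_\rho(1)$, by a second-order expansion of the logarithm in the free semicircular perturbation. The clipping moves mass from the interval $[\lambda_{j+1},\max(\lambda_j,0)+2\sqrt{1-\rho^2}]$ to $\lambda_{j+1}$, with total displacement $(1-\rho)\kappa^2$. Hence
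$$\frac{\kappa^2}{z-\lambda_{j+1}}-o_\rho(1)\le D_j(z)+1-\frac{z^2}4+\Big(G_j(z)-\frac z2\Big)^2\le\frac{\kappa^2}{z-\max(\lambda_j,0)}+o_\rho(1).\tag{C.7}$$

Put $\theta=\kappa(1+\kappa)$. If $\eta_j>2\theta$, the upper bound at $z=2-\theta$ gives
$$D_j(z)\le\kappa^2/\theta-\theta+\theta^2/4+o_\rho(1)<0,$$
a contradiction. So $\eta_j\le2\kappa(1+\kappa)$ for every $j$.

**An almost stationary step.** Below, $o(\cdot)$ refers to $\rho\to1$ followed by $\kappa\to0$. Let $j_1=\lfloor\varepsilon/(2(1-\rho))\rfloor$, and let $Q_j$ be the quantile function of $\varrho_j$. Then
$$(1-\rho)\sum_{j<j_1}D_j(2+\kappa)\le\int_0^1\frac{Q_0-Q_{j_1}}{2-Q_0}=o(\kappa).$$
The last estimate holds because $(Q_0-Q_{j_1})/\kappa$ lies in $[0,3]$ by (C.6) and has integral at most $\kappa$, while $1/(2-Q_0)$ is integrable.

Also $\sum_j(\lambda_j-\lambda_{j+1})\le3\kappa$. By averaging, some $j<j_1$ has both $D_j(2+\kappa)=o(\kappa)$ and $\lambda_j-\lambda_{j+1}=o(\kappa)$. For this $j$, the monotonicity in $z$ gives $D_j(z)=o(\kappa)$ throughout $[\lambda_j+\kappa/4,\,2+\kappa]$. On that interval, (C.7) yields
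$$\Big(G_j(z)-\frac z2\Big)^2\ge\frac{\kappa^2}{z-\lambda_j}-(2-z)-o(\kappa).\tag{C.8}$$

**Location of the zero.** At the left endpoint, the right side of (C.8) exceeds $2\kappa$. There, (C.6) gives $G_j(z)\ge G_{\rm sc}(2+\kappa/4)\ge1-\sqrt\kappa/2$. So $G_j(z)-z/2$ must be positive at that endpoint. It is negative for $z>2$, and therefore vanishes at some $z_*=2-\theta_*$ with $\theta_*\ge0$.

At $z_*$, (C.8) and the bound on $\eta_j$ give $\theta_*(2\kappa-\theta_*)\ge\kappa^2-o(\kappa^2)$. This forces $\theta_*=\kappa+o(\kappa)$.

Hence $z=2-(1-2\varepsilon)\kappa$ exceeds $z_*$ by at least $\varepsilon\kappa$, and
$$G_j(z)\le G_j(z_*)-\varepsilon\kappa\int\frac{\varrho_j(dt)}{(2-t)^2},\qquad G_j(z_*)\le1 .$$
By (C.6), $\varrho_j\to\mathrm{sc}$ weakly as $\kappa\to0$. Since $\int(2-t)^{-2}\,\mathrm{sc}(dt)=\infty$, Fatou's lemma shows that the integral eventually exceeds $C/\varepsilon$. This proves the lemma for this $j$, and monotonicity extends it to all later indices. ∎
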